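# Sequential Shattering and the Oracle Complexity of Split Variational Inclusion and Constrained Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the resolvent evaluations in the image space that a deterministic method needs in order to solve a split variational inclusion over a bounded part of the solution set of a convex minimization problem. Let $Y$ be the image of the admissible set under the linear operator. We assume only that $Y$ has minimal width zero, which is automatic if the operator is not onto. For $0<q\le2$, $q\ne1$, a residual $\varepsilon$ can be reached with $O(\varepsilon^{-q})$ evaluations if and only if the sequential fat-shattering dimension of $Y$ is $O(\varepsilon^{-q})$. The same condition characterizes the order $\varepsilon^{-2q/(q+2)}$ for subdifferentials and, without the width assumption, for smooth convex minimization over $Y$ to accuracy $\varepsilon^2$. An example shows that all three equivalences fail at $q=1$.

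## 1. Introduction

Fixed point methods for split problems are usually supported by a convergence theorem that holds for every constraint set. Such a theorem does not tell how many steps are needed, or how much a better method could gain from the shape of the constraints.

Let $H_1$ and $H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $B_1,B_2$ maximal monotone operators on $H_1,H_2$. The *split variational inclusion problem* [1, 2] asks for $x\in H_1$ with

$$0\in B_1(x),\qquad 0\in B_2(Ax). \tag{1}$$

Its solution set is denoted by $\Gamma$. For a closed convex set $C\subset H_1$ and a convex function $f$ with $L$-Lipschitz gradient, $U$ denotes the solution set of

$$\text{minimize }\{f(x):x\in C\}. \tag{2}$$

In 2014, Deepho and Kumam [3] combined the resolvent step of Byrne et al. [2], the averaged mappings of Xu [4], and the hybrid steepest descent method of Yamada [5] in the scheme

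$$u_n=J_\lambda^{B_1}\big(x_n+\xi A^*(J_\lambda^{B_2}-I)Ax_n\big),\qquad x_{n+1}=\alpha_n\varsigma Vu_n+(I-\mu\alpha_nD)S_nu_n. \tag{3}$$

Here $J_\lambda^B=(I+\lambda B)^{-1}$, $V$ is Lipschitz, $D$ is strongly positive, and $P_C(I-\gamma_n\nabla f)=\beta_nI+(1-\beta_n)S_n$ with $\beta_n=(2-\gamma_nL)/4\in(0,1/2)$. They gave conditions for strong convergence to a point of $U\cap\Gamma$. Each step evaluates $J_\lambda^{B_2}$ once. The scheme can need a number of steps of order $\varepsilon^{-2}$ to reach a residual $\varepsilon$, even when $U$ is a segment (Example 15).

To measure how far this can be improved, fix $x_0\in H_1$ and $R>0$, and put

$$K=\{x\in U:0\in B_1(x),\ \|x-x_0\|\le R\},\qquad Y=A(K). \tag{4}$$

We assume $K\ne\emptyset$. The set $Y$ is bounded, closed, and convex, and every nonempty set of this kind occurs. A *method* is a deterministic procedure that knows all data except $B_2$, evaluates $J_\lambda^{B_2}$ at adaptively chosen points of $H_2$, and returns $x\in K$. Only these evaluations are counted. We study three quantities.

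- $N_{\rm mon}(\varepsilon)$ is the least number of evaluations that guarantees $\|Ax-J_\lambda^{B_2}Ax\|\le\varepsilon$ for every maximal monotone $B_2$ with a zero in $Y$.
- $N_{\rm sub}(\varepsilon)$ is the same number when $B_2$ is the subdifferential of a proper lower semicontinuous convex function.
- $N_{\rm min}(\varepsilon)$ is the analogue for a problem of type (2). It is the least number of evaluations of $(h,\nabla h)$ that yields $y\in Y$ with $h(y)-\min_Yh\le\varepsilon^2$, for every convex $h:H_2\to\mathbb R$ with $1$-Lipschitz gradient.

For minimization over Euclidean balls, such questions go back to Nemirovsky and Yudin [6] and Nesterov [7]. Park and Ryu [8] found the exact complexity of a single unconstrained inclusion. Sridharan [9] bounded the complexity of nonsmooth minimization from below by the ordinary fat-shattering dimension. In 2015, Guzmán and Nemirovski [10] transferred lower bounds to smooth functions by local smoothing, and Guzmán [11] asked for the complexity when the feasible set does not match the norm in which smoothness is measured. Recently, Loginov et al. [12] obtained minimax rates in such a mismatched setting, and the transition between acceleration and cutting planes in finite dimension was treated in [13]. To our knowledge, no characterization valid for general convex sets has been given.

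In this paper, motivated by [3] and by the work of Littlestone [14] and Rakhlin et al. [15] on sequential prediction, we characterize the three complexities by the sequential fat-shattering dimension $\operatorname{sf}(\varepsilon)$ of $Y$ (Definition 1). Call $Y$ *thin* if

$$\inf_{\|e\|=1}\ \sup_{y,y'\in Y}\langle e,y-y'\rangle=0. \tag{5}$$

This holds if $A$ is not onto, since $A^*$ is then not bounded below. It also holds if $Y$ is compact and $H_2$ is infinite-dimensional. For thin $Y$ and $0<q\le2$, $q\neq1$, we prove in Theorem 12 that

$$\operatorname{sf}(\varepsilon)=O(\varepsilon^{-q})\iff N_{\rm mon}(\varepsilon)=O(\varepsilon^{-q})\iff N_{\rm sub}(\varepsilon)=O(\varepsilon^{-2q/(q+2)}).$$

The statement for $N_{\rm sub}$ holds for $N_{\rm min}$ even without (5). This determines the exponents of $N_{\rm mon}$ and $N_{\rm sub}$ for every thin $Y$, and that of $N_{\rm min}$ for every $Y$. At $q=1$ the equivalences are false (Theorem 14). Examples 17 and 18 show that neither metric entropy nor the ordinary fat-shattering dimension can replace $\operatorname{sf}$.

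Our upper bounds concern the number of evaluations and the residual. We make no claim about arithmetic cost or about which solution is approximated.

## 2. Preliminaries

We write $H=H_2$. Replacing $B_2$ by $\lambda B_2$, we take $\lambda=1$ and write $J=J_1^{B_2}$. The symbols $O$, $\lesssim$, and $\asymp$ hide constants independent of the accuracy, which tends to zero. The least number of balls of radius $r$ covering $X$ is $\mathcal N(X,r)$, and $\iota_X$ is the indicator function of $X$.

We use the following facts from [16]. The resolvents of maximal monotone operators are exactly the firmly nonexpansive maps on $H$, that is, the maps $(I+T)/2$ with $T$ nonexpansive. If $B_2=\partial g$, then $J=\operatorname{prox}_g$. In that case the Moreau envelope $h(x)=\min_w\{g(w)+\frac12\|x-w\|^2\}$ is convex and has the $1$-Lipschitz gradient $I-J$.

Put $\Lambda(n,k)=\ln\sum_{0\le i\le k}\binom ni$. The usual estimate $\Lambda(n,k)\le k\ln(en/k)$ for $1\le k\le n$ gives

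$$\Lambda(n,k)\le\min\Big\{n,\ \frac{k^\theta n^{1-\theta}}{1-\theta}\Big\},\qquad k\ge0,\quad 0<\theta<1. \tag{6}$$

In particular, $\Lambda(n,k)\le2\sqrt{nk}$.

**Definition 1** (see [15]). An *$\varepsilon$-tree of height $m$* in $X\subset H$ assigns to every branch $\sigma\in\{-1,1\}^m$ a point $z_\sigma\in X$, unit vectors $u_t$, and numbers $b_t$. The pair $(u_t,b_t)$ may depend only on $\sigma_1,\dots,\sigma_{t-1}$, and we require

$$\sigma_t(\langle u_t,z_\sigma\rangle-b_t)\ge\varepsilon,\qquad 1\le t\le m. \tag{7}$$

The largest such $m$ is $\operatorname{sf}(X,\varepsilon)$. We set $\operatorname{sf}(\emptyset,\varepsilon)=-1$ and $\operatorname{sf}(\varepsilon)=\operatorname{sf}(Y,\varepsilon)$.

If $X$ lies in a ball with center $c$ and radius $r$, averaging (7) over $\sigma$ gives $m\varepsilon\le\mathbb E\langle\sum_t\sigma_tu_t,z_\sigma-c\rangle\le r\sqrt m$. Hence

$$\operatorname{sf}(X,\varepsilon)\le r^2/\varepsilon^2. \tag{8}$$

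A *question* is a pair $(u,b)$ with $\|u\|=1$ and $b\in\mathbb R$. A *predictor* answers the $t$th question of a sequence by a sign that depends only on the first $t$ questions. It is *$\varepsilon$-correct for $z$* if it answers $+$ whenever $\langle u_t,z\rangle\ge b_t+\varepsilon$, and $-$ whenever $\langle u_t,z\rangle\le b_t-\varepsilon$.

**Lemma 2** (see [14, 15, 17]). *Let $X$ be nonempty and bounded. There is a family of at most $\exp\Lambda(n,\operatorname{sf}(X,\varepsilon))$ predictors such that, for any $n$ questions and any $z\in X$, one of them is $\varepsilon$-correct for $z$.*

*Proof.* We define a predictor for each $T\subset\{1,\dots,n\}$ with $|T|\le\operatorname{sf}(X,\varepsilon)$. It keeps a set $Z$, initially $X$. At time $t$, let $Z_\pm=\{z\in Z:\pm(\langle u_t,z\rangle-b_t)\ge\varepsilon\}$. If $Z\ne\emptyset$, one of these two sets has smaller dimension than $Z$, since otherwise their trees could be joined into a higher one. Choose such a set $Z_\omega$ by a fixed rule. If $t\in T$, answer $\omega$ and replace $Z$ by $Z_\omega$. Otherwise answer $-\omega$. If $Z=\emptyset$, answer $+$.

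Given $z$ and the questions, put $t$ in $T$ exactly when $z\in Z_\omega$. Then $z$ stays in $Z$, the dimension drops at each $t\in T$, and the predictor is $\varepsilon$-correct. ∎

Cover $Y$ by balls of radius $r$ and apply Lemma 2 to each piece. Every branch of an $\varepsilon$-tree of height $m$ is reproduced by one of the resulting predictors, and a predictor reproduces at most one branch. By (6) and (8), $m\ln2\le\ln\mathcal N(Y,r)+2\sqrt m\,r/\varepsilon$. Therefore

$$\operatorname{sf}(\varepsilon)\lesssim\ln\mathcal N(Y,r)+r^2/\varepsilon^2 \tag{9}$$

with an absolute constant.

An *estimator* assigns to the $t$th unit vector of a sequence a number $a_t$ that depends only on the first $t$ vectors.

**Lemma 3.** *Let $Y$ lie in the unit ball, let $q>0$ and $0<\varepsilon\le1$, and suppose $\operatorname{sf}(r)\le\kappa r^{-q}$ for all $r\ge\varepsilon$. There is a family of at most*

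$$\exp\big(c_q(n+\sqrt{n\kappa\varepsilon^{-q}})\big)$$

*estimators, with $c_q$ depending only on $q$, that has the following property. For any unit vectors $u_1,\dots,u_n$ and any $z\in Y$, one of them satisfies $|a_t-\langle u_t,z\rangle|\le\varepsilon/8$ for all $t$.*

*Proof.* The zero estimator has error at most $1$. Suppose an estimator has error at most $r$. Submit the questions $(u_t,a_t)$ to an $(r/3)$-correct predictor, and move $a_t$ by $r/3$ in the direction of the answer. The new error is at most $2r/3$.

Do this for all $r_j=(2/3)^j>\varepsilon/8$. By Lemma 2, the logarithm of the number of estimators is at most $\sum_j\Lambda(n,\operatorname{sf}(r_j/3))$. At most eight terms have $r_j<3\varepsilon$, and each of them is at most $n$. The others are bounded by the terms $2\sqrt{n\kappa}\,(r_j/3)^{-q/2}$ of a geometric series. ∎

**Lemma 4.** *Let $\ell_1,\dots,\ell_k$ be affine functions with $\max_i\ell_i\ge0$ on a convex set $Y$. Then some convex combination of them is nonnegative on $Y$.*

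This follows by separating the image of $Y$ in $\mathbb R^k$ from the open negative orthant.

**Lemma 5** (see [7]). *Let $h$ be convex with $1$-Lipschitz gradient, let $y^+=P_Y(y-\nabla h(y))$, and let $G=y-y^+$. Then*

$$h(y^+)\le h(w)+\langle G,y-w\rangle-\tfrac12\|G\|^2,\qquad w\in Y. \tag{10}$$

**Lemma 6** (see [18, 19]). *The following assertions hold in $\mathbb R^d$.*

(i) *A closed half-space containing the barycenter of a log-concave probability density has mass at least $1/e$.*

(ii) *Let $X\neq\emptyset$ lie in the ball of radius $r$ about $0$, let $\gamma$ be a standard Gaussian vector, and let $\Phi=\sup_{x\in X}\langle\gamma,x\rangle$. For an absolute constant $c$ and all $\tau>0$,*

$$\mathbb E\Phi\le c\int_0^r\sqrt{\ln\mathcal N(X,t)}\,dt,\qquad \ln\mathbb Ee^{\Phi/\tau}\le\frac{\mathbb E\Phi}{\tau}+\frac{r^2}{2\tau^2}.$$

**Lemma 7** (see [20, Chapter 7]). *For every $0<\beta<2$ there is $c_\beta$ with the following property. Each symmetric convex body $Z\subset\mathbb R^d$ admits a centered ellipsoid $\mathcal E$ such that, for all $t\ge1$, $Z$ is covered by at most $\exp(c_\beta dt^{-\beta})$ translates of $t\mathcal E$, and $\mathcal E$ by at most that many translates of $tZ$.*

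## 3. Main Results

From now on $Y$ is nonempty, bounded, closed, and convex. All quantities considered are invariant under translations, and a dilation of $Y$ only rescales the accuracy. In Sections 3.1–3.3 we may therefore assume $0\in Y$ and $\operatorname{diam}Y\le1$.

We compare the complexities with two games, each played at a level $\rho>0$.

In round $t$ of the *resisting game*, Player I chooses $y_t\in Y$. Player II must reply with a $1$-Lipschitz affine function $\ell_t$ on $H$ such that

$$\ell_t(y_t)\ge\rho,\qquad \ell_t(y_i)\le\ell_i(y_i)\ \ (i<t),\qquad \max_{i\le t}\ell_i(z)\le0\ \text{ for some }z\in Y. \tag{11}$$

In round $t$ of the *cutting game*, Player I chooses $c_t\in H$. Player II must reply with a nonempty closed convex set $Y_t\subset Y_{t-1}$ such that $\operatorname{dist}(c_t,Y_t)>\rho$, where $Y_0=Y$.

Let $\operatorname{res}(\rho)$ and $\operatorname{cut}(\rho)$ be the suprema of the numbers of rounds that Player II can guarantee to complete. If such a value is finite, backward induction gives Player I a strategy against which it is never exceeded. In the cutting game this strategy may be taken with $c_t\in Y$, since a legal reply to $P_Yc_t$ is also a legal reply to $c_t$.

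### 3.1. Lower Bounds

We first turn a strategy of Player II into hard instances. The offsets in Step 1 and the smoothing in Step 3 follow [6, 10].

**Proposition 8.** *Let $m$ be an integer with $1\le m\le\operatorname{res}(\rho)$. Then $N_{\rm min}(\rho/(33\sqrt m))\ge m$. If $Y$ is thin, then also*

$$N_{\rm mon}(\rho/9)\ge m,\qquad N_{\rm sub}\big(\rho/(33\sqrt m)\big)\ge m.$$

*Proof.* Consider a method that queries $x_1,\dots,x_{m-1}$, and let $x_m\in Y$ be its output in $H$. To each $x_t$ we attach a point $y_t\in Y$, specified below, with $y_m=x_m$. Player II replies with $\ell_t$, and we answer the query using only $\ell_1,\dots,\ell_t$. We must produce one instance that agrees with all answers and on which $x_m$ fails. Let $z$ satisfy (11) for $t=m$.

*Step 1. Make the inequalities strict.*

Put $\eta=\rho/(16m)$. For the two inclusion problems, use (5) to choose in advance a unit vector $e$ with $|\langle e,y\rangle|\le\eta$ on $Y$. For minimization take $e=0$. Let $Px=x-\langle e,x\rangle e$ and $\varphi_k(x)=\ell_k(Px)-4k\eta$. Since $|\ell_k(Py)-\ell_k(y)|\le\eta$ on $Y$, (11) gives

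$$\varphi_j(y_t)\le\varphi_t(y_t)-2\eta\ \ (j>t),\qquad \varphi_t(y_t)\ge\frac\rho2+\eta,\qquad \varphi_k(z)\le-\eta. \tag{12}$$

*Step 2. Show that $N_{\rm mon}(\rho/9)\ge m$.*

Take $y_t=P_Yx_t$. Let $L_k=\varphi_k+\langle e,\cdot\rangle$ for $k\le m$, let $L_{m+1}\equiv\rho/2$, and write $w_k=\nabla L_k$. Then $\|w_k\|^2\le2$, $w_{m+1}=0$, and $\langle w_k,e\rangle=1$ for $k\le m$. By (12),

$$L_j(y_t)\le L_t(y_t)\ \ (t<j\le m+1),\qquad L_k(z)\le0\ \ (k\le m). \tag{13}$$

Define a matrix of order $m+1$ by $M_{jk}=2$ for $j\ge k$ and $M_{jk}=2\langle w_j,w_k\rangle-2$ for $j<k$. For every $\zeta\in\mathbb R^{m+1}$,

$$\langle M\zeta,\zeta\rangle=2\sum_j\zeta_j^2+2\sum_{j<k}\langle w_j,w_k\rangle\zeta_j\zeta_k\ge\Big\|\sum_k\zeta_kw_k\Big\|^2. \tag{14}$$

Call a probability vector $\pi$ an *equilibrium at $x$* if it is supported on indices that maximize the score

$$s_j(\pi)=L_j(x)-\frac\rho8(M\pi)_j.$$

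Equilibria exist, by Brouwer's theorem applied to the projection of $\pi+s(\pi)$ onto the simplex. Put $v(x)=\frac\rho8\sum_k\pi_kw_k$.

Let $\pi,\pi'$ be equilibria at $x,x'$. Adding their variational inequalities gives

$$\sum_k(\pi_k-\pi'_k)\langle w_k,x-x'\rangle\ge\frac\rho8\langle M(\pi-\pi'),\pi-\pi'\rangle.$$

By (14), $\langle v(x)-v(x'),x-x'\rangle\ge\|v(x)-v(x')\|^2$. Thus $v$ is well defined and firmly nonexpansive. It follows that

$$J=\tfrac12\big(I+(I-2v)\circ P_Y\big)$$

is the resolvent of a maximal monotone operator, and $I-J=v$ on $Y$.

At $z$, the last vertex of the simplex is an equilibrium: its own score is $\rho/4$, and the other scores are at most $\rho/4$. Hence $Jz=z$.

At $y_t$, take an equilibrium $\pi$ of the problem restricted to the indices $1,\dots,t$, and extend it by zeros. Then $(M\pi)_j=2$ for all $j\ge t$. By (13), $s_j(\pi)\le s_t(\pi)$ for $j>t$, so $\pi$ is an equilibrium of the full problem. Therefore $Jx_t$ is determined by $x_t$ and $\ell_1,\dots,\ell_t$. Finally,

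$$\|x_m-Jx_m\|\ge\langle v(y_m),e\rangle=\rho/8.$$

*Step 3. Show the bounds for $N_{\rm min}$ and $N_{\rm sub}$.*

Choose $y_t\in Y$ so that $Py_t$ is the point of $PY$ nearest to $Px_t$. On the space $PH$, put

$$g_t=\eta\max_{k\le t}\varphi_k+\iota_{PY},\qquad p_t=\operatorname{prox}_{g_t}(Px_t).$$

The optimality condition shows that $p_t$ is the projection onto $PY$ of a point within $\eta$ of $Px_t$. Thus $\|p_t-Py_t\|\le\eta$, and (12) yields

$$g_m(p_t)=g_t(p_t)\ge\eta\rho/2,\qquad g_m(Pz)\le0. \tag{15}$$

Since $g_m\ge g_t$ everywhere, we also have $p_t=\operatorname{prox}_{g_m}(Px_t)$.

For minimization, $P=I$. Let $h$ be the Moreau envelope of $g_m$. Its value and gradient at $x_t$ are determined by $x_t$ and $\ell_1,\dots,\ell_t$. By (15), $h(x_m)-h(z)\ge\rho^2/(32m)$, which proves the first claim.

For subdifferentials, put $\tau=\rho/(16\sqrt m)$, so that $\eta\le\tau$ and $\eta\rho/2=8\tau^2$. Define

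$$\psi(s)=\tfrac12s^2-2\tau s,\qquad \tilde g(x)=g_m(Px)+\psi(\langle e,x\rangle),\qquad g=\max\{4\tau^2,\tilde g\}.$$

Since $\tilde g(z)\le\frac52\tau^2$, the point $z$ minimizes $g$. The proximal point of $\tilde g$ at $x_t$ is $p_t+(\tau+\frac12\langle e,x_t\rangle)e$. There $\tilde g\ge6\tau^2$, by (15) and $\psi\ge-2\tau^2$. This point is therefore also the proximal point of $g$, and it is determined by $x_t$ and $\ell_1,\dots,\ell_t$. The residual at $x_m$ is at least $\tau-\eta/2\ge\rho/(32\sqrt m)$. ∎

A tree does not directly give Player II a strategy, because its later hyperplanes may violate the middle condition in (11). We argue in the opposite direction and use a strategy of Player I to compress the branches of any tree.

**Theorem 9.** *Let $0<q\le2$.*

(i) *If $\operatorname{res}(\rho)=O(\rho^{-q})$, then $\operatorname{sf}(\varepsilon)=O(\varepsilon^{-q})$.*

(ii) *If $\operatorname{sf}(\varepsilon)\asymp\varepsilon^{-q}$, then $\operatorname{res}(\rho)\gtrsim\rho^{-q}$.*

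*Proof.* Fix $0<\varepsilon\le1$ such that $n=\operatorname{res}(\varepsilon/2)$ is finite, and suppose $\operatorname{sf}(r)\le\kappa r^{-q}$ for $r\ge\varepsilon$. Fix an optimal strategy of Player I at level $\varepsilon/2$ and an $\varepsilon$-tree of height $m=\operatorname{sf}(\varepsilon)$.

*Step 1. Associate a play with each branch.*

Follow a branch $\sigma$, and write $z=z_\sigma$. Let $F$ be the span of the moves made so far by Player I, beginning with the opening move. At time $t$, put $u_t^\perp=u_t-P_Fu_t$, and call $t$ *exceptional* if $|\langle u_t^\perp,z\rangle|\ge\varepsilon/2$.

At an exceptional time, let $u=\pm u_t^\perp/\|u_t^\perp\|$, with the sign chosen so that $\langle u,z\rangle\ge\varepsilon/2$. Player II plays $\varepsilon/2-\langle u,\cdot\rangle$. Player I then makes the next move, and $F$ is enlarged.

Each function played equals $\varepsilon/2$ at all preceding moves of Player I and is nonpositive at $z$. Hence (11) holds, and there are at most $n$ exceptional times. The Gram–Schmidt process gives at most $n+1$ orthonormal vectors $e_i$ whose initial segments span the successive spaces $F$.

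*Step 2. Show that most signs of the branch can be predicted.*

By Lemma 3, some estimator from a fixed family for sequences of length $n+1$ gives numbers $a_i$ with $|a_i-\langle e_i,z\rangle|\le\varepsilon/8$. Choose independent random signs $\omega_i$ such that $a_i+\omega_i\varepsilon/8$ has mean $\langle e_i,z\rangle$. At time $t$, with the current space $F$, put

$$\hat a_t=\sum_{e_i\in F}(a_i+\omega_i\varepsilon/8)\langle u_t,e_i\rangle.$$

Its mean is $\langle P_Fu_t,z\rangle$, and its variance is at most $\varepsilon^2/64$. By Chebyshev's inequality, it deviates from its mean by $\varepsilon/2$ or more with probability at most $1/16$. Fix signs $\omega_i$ for which this happens at no more than $m/16$ times.

At every other nonexceptional time, $|\hat a_t-\langle u_t,z\rangle|<\varepsilon$. By (7), $\sigma_t$ is then the sign of $\hat a_t-b_t$.

*Step 3. Count the branches.*

Record the following data:

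- the exceptional times, with $\sigma_t$ and the sign in the definition of $u$ at each of them;
- the estimator and the signs $\omega_i$;
- the nonexceptional times at which the sign of $\hat a_t-b_t$ is not $\sigma_t$, counting the sign of $0$ as $+$.

These data determine $\sigma$. Indeed, from $\sigma_1,\dots,\sigma_{t-1}$ one obtains $(u_t,b_t)$, replays the game up to time $t$, recovers the available $e_i$ and $a_i$, and then finds $\sigma_t$. Consequently,

$$m\ln2\le\Lambda(m,n)+(3n+1)\ln2+c_q\big(n+1+\sqrt{(n+1)\kappa\varepsilon^{-q}}\big)+\Lambda(m,m/16).$$

We have $\Lambda(m,n)\le2\sqrt{mn}$, $\Lambda(m,m/16)\le m/2$, and $\ln2>1/2$. Hence, with $c_q'$ depending only on $q$,

$$\operatorname{sf}(\varepsilon)\le c_q'\big(n+1+\sqrt{(n+1)\kappa\varepsilon^{-q}}\big). \tag{16}$$

*Step 4. Show (i) and (ii).*

In (i) there is $\kappa_0$ with $\operatorname{res}(\varepsilon/2)+1\le\kappa_0\varepsilon^{-q}$ on $(0,1]$. Fix $\varepsilon_0\in(0,1]$ and let $\kappa=\sup_{r\ge\varepsilon_0}r^q\operatorname{sf}(r)$. By (8), $\kappa$ is finite and only $r\le1$ contributes. Applying (16) to all $\varepsilon\in[\varepsilon_0,1]$ gives $\kappa\le c_q'(\kappa_0+\sqrt{\kappa_0\kappa})$. Thus $\kappa$ is bounded independently of $\varepsilon_0$.

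In (ii), $\kappa$ can be fixed, and the left side of (16) is at least a constant times $\varepsilon^{-q}$. This forces $n+1\gtrsim\varepsilon^{-q}$. ∎

### 3.2. Upper Bounds

We now turn a strategy of Player I in the cutting game into methods. The second one is a level method in the spirit of [21], and its output is an accuracy certificate as in [22].

**Proposition 10.** *Let $q>0$. If $\operatorname{cut}(\rho)=O(\rho^{-q})$, then $N_{\rm mon}(\varepsilon)=O(\varepsilon^{-q})$, and both $N_{\rm sub}(\varepsilon)$ and $N_{\rm min}(\varepsilon)$ are $O(\varepsilon^{-2q/(q+2)})$.*

*Proof. Step 1. Show that $N_{\rm mon}(\varepsilon)\le\operatorname{cut}(\varepsilon)+1$.*

Query the current move $c\in Y$ of Player I, and stop if $\|c-Jc\|\le\varepsilon$. Otherwise, monotonicity places every zero of $B_2$ in the half-space $\{w:\langle c-Jc,Jc-w\rangle\ge0\}$. Its distance from $c$ is $\|c-Jc\|>\varepsilon$. Intersecting the current set with it is a legal move of Player II, so this case occurs at most $\operatorname{cut}(\varepsilon)$ times.

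*Step 2. Show that, for any $\rho>0$, a gap $2\Delta$ can be halved with at most $\operatorname{cut}(\rho)+1+4\rho^2/\Delta$ gradient evaluations.*

Let $x\in Y$ satisfy $h(x)-\min_Yh\le2\Delta$, and put $a=\Delta/\rho^2$. Start the cutting game at level $\rho$, with current set $X=Y$ and current move $c$. Evaluate $\nabla h$ at $y=(x+ac)/(1+a)$, and form $y^+$ and $G$ as in Lemma 5. There are two cases, and we repeat until $X$ is empty.

Suppose $\langle G,y-c\rangle+\rho\|G\|\ge\Delta$. Since $y-x=-a(y-c)$, (10) gives

$$h(x)-h(y^+)\ge a\Delta-a\rho\|G\|+\tfrac12\|G\|^2\ge\frac{\Delta^2}{2\rho^2}.$$

Replace $x$ by $y^+$ and keep $c$. This case occurs at most $4\rho^2/\Delta$ times.

Otherwise keep $x$, and replace $X$ by $\{w\in X:\langle G,y-w\rangle\ge\Delta\}$. This set is either empty or at distance greater than $\rho$ from $c$. If it is not empty, Player I supplies a new $c$. After at most $\operatorname{cut}(\rho)+1$ such steps, $X$ is empty.

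Index the steps of the second kind by $i$. Lemma 4 gives convex weights $\theta_i$, depending only on known data, with $\sum_i\theta_i\langle G_i,y_i-w\rangle\le\Delta$ for all $w\in Y$. By (10) and convexity, $\sum_i\theta_iy_i^+\in Y$ has gap at most $\Delta$.

*Step 3. Sum over the stages.*

By (10), one projected gradient step from any point of $Y$ gives gap at most $1/2$. Apply Step 2 with $\Delta=2^{-j}$ and $\rho=\Delta^{1/(q+2)}$ until $\Delta\le\varepsilon^2/2$. A stage costs $O(\Delta^{-q/(q+2)})$ evaluations, so the total is $O(\varepsilon^{-2q/(q+2)})$.

If $B_2=\partial g$ has a zero in $Y$, apply this to the Moreau envelope $h$ of $g$. Only $\nabla h=I-J$ is used. Since $\min_Yh=\min_Hh$, the output $y$ satisfies $\|y-Jy\|^2\le2(h(y)-\min_Hh)\le\varepsilon^2$. ∎

It remains to bound the cutting game by the height of trees. A predictor sees the direction before it answers, whereas Player I must choose one point for all directions. We need different arguments on the two sides of $q=1$. Step 1 below uses sequential symmetrization as in [15]. Step 2 is a form of the passage from volumes to entropy due to Milman and Pisier [20, 23]. Step 3 uses the Wills functional and its Gaussian representation [24, 25].

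**Theorem 11.** *Let $0<q\le2$, $q\ne1$, and $\operatorname{sf}(\varepsilon)=O(\varepsilon^{-q})$. Then $\operatorname{cut}(\rho)=O(\rho^{-q})$. If $q<1$, then also $\ln\mathcal N(Y,r)=O(r^{-p})$, where $p=2q/(2-q)$.*

*Proof. Step 1. Show the assertion for $q>1$.*

Let $1\le n\le\operatorname{cut}(\rho)$. Suppose Player II can complete $k\ge1$ rounds from a set $X\subset Y$. For each $c\in Y$ there is a reply $X'$ from which $k-1$ more rounds can be completed. Separating $c$ from $X'$ gives a unit vector $u$ such that $b=\min_{X'}\langle u,\cdot\rangle$ satisfies $b-\langle u,c\rangle>\rho$.

These strict inequalities define a weakly open cover of the weakly compact set $Y$. Take a finite subcover and apply Lemma 4. We obtain a finitely supported distribution on such triples $(X',u,b)$ with

$$\mathbb E(b-\langle u,y\rangle)\ge\rho,\qquad y\in Y. \tag{17}$$

Start from $X_0=Y$ and $k=n$. At time $t$, draw two independent triples from the current distribution. Then toss a fair coin to select one of them, whose set becomes $X_t$. Denote the last two entries of the rejected triple by $(u_t',b_t')$. Choose $z\in X_n$ as a function of $X_n$.

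Conditionally on all selected triples, each rejected triple still has the distribution from which it was drawn. Moreover, $b_t'-\langle u_t',z\rangle\le\operatorname{diam}Y\le1$. Hence (17) gives

$$n\rho\le\int_0^1\mathbb E\,k_r\,dr,\qquad k_r=\#\{t:b_t'-\langle u_t',z\rangle\ge r\}. \tag{18}$$

Fix $r$. Submit the $2n$ questions $(u,b-r/2)$, in the order drawn, to the predictors of Lemma 2 with margin $r/2$. A predictor that is correct for $z$ answers $+$ to every selected question and $-$ to at least $k_r$ rejected ones.

For a fixed predictor, define a factor at time $t$ as follows. It is $0$ if the selected question gets $-$, it is $1$ if both questions get $+$, and it is $2$ otherwise. Both answers are fixed before the coin is tossed. The factor therefore has conditional mean at most $1$, and the product of all factors has mean at most $1$.

For a correct predictor this product is at least $2^{k_r}$. Summing over the family gives $\mathbb E2^{k_r}\le\exp\Lambda(2n,\operatorname{sf}(r/2))$. By Jensen's inequality and (18),

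$$n\rho\ln2\le\int_0^1\Lambda\big(2n,\operatorname{sf}(r/2)\big)\,dr.$$

Choose $\theta\in(1/q,1)$ and split the integral at $n^{-1/q}$. By (6), both parts are $O(n^{1-1/q})$. Thus $n=O(\rho^{-q})$.

*Step 2. Show that $\ln\mathcal N(Y,r)=O(r^{-p})$ for $q<1$.*

Note that $p<2$ and $1/p=1/q-1/2$. Let $E$ be a subspace of dimension $k$. Apply Lemma 3 with $\varepsilon=k^{-1/q}$ to an orthonormal basis of $E$. Then $P_EY$ is covered by $e^{O(k)}$ cubes of side $\varepsilon/4$. Hence

$$\operatorname{vol}_k\big(P_E(Y-Y)\big)^{1/k}\lesssim k^{-1/q}. \tag{19}$$

It suffices to bound the covering numbers of $Z=\operatorname{conv}\{\pm y_1,\dots,\pm y_l\}\subset Y-Y$ uniformly over all finite subsets of $Y$. Fix $\beta\in(p,2)$. Suppose the span $F$ of $Z$ has dimension in $(2^j,2^{j+1}]$. Take $\mathcal E$ from Lemma 7, and let $F'$ be spanned by its $2^j$ longest axes.

The ellipsoid $P_{F'}\mathcal E$ is covered by $e^{O(2^j)}$ translates of $P_{F'}Z$. The Euclidean unit ball of $\mathbb R^k$ has volume at least $(2/\sqrt k)^k$. By (19), the shortest semiaxis of $P_{F'}\mathcal E$ is therefore at most $c\,2^{-j/p}$, with $c$ independent of $Z$ and $j$. The same bound holds for all remaining semiaxes of $\mathcal E$.

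Let $Z_j$ be the projection of $Z$ onto $F\ominus F'$. Lemma 7 and the volume bound for covering a ball give

$$\ln\mathcal N(Z_j,ct2^{-j/p})\lesssim\begin{cases}2^jt^{-\beta},&t\ge1,\\ 2^j\ln(3/t),&0<t<1.\end{cases} \tag{20}$$

Repeat the construction with $P_{F'}Z$ until the dimension is one. Then $Z$ is contained in the sum of the sets $Z_j$ and a segment of length at most $2$.

Fix $\nu\in(1/\beta,1/p)$ and an integer $i\ge1$. In (20), take $t=2^{(j-i)\nu}$ for $j\ge i$ and $t=2^{-(i-j)(1+1/p)}$ for $j<i$. Cover the segment at radius $2^{-i/p}$. The radii sum to $O(2^{-i/p})$, and the logarithms of the covering numbers sum to $O(2^i)$. This proves the claim. In particular, $Y$ is compact.

*Step 3. Show that $\operatorname{cut}(\rho)=O(\rho^{-q})$ for $q<1$.*

Choose a subspace $F$ of finite dimension $d\ge1$ such that every point of $Y$ is within $\rho/2$ of $F$. Put $\tau=\rho/4$. For nonempty bounded $X\subset F$, define

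$$w_X(x)=(2\pi\tau^2)^{-d/2}e^{-\operatorname{dist}(x,X)^2/(2\tau^2)},\qquad W(X)=\int_Fw_X\ge1.$$

For $X=P_FY_{t-1}$ the function $w_X$ is log-concave. Player I chooses its barycenter $c$. After a legal reply, $X'=P_FY_t$ is at distance at least $2\tau$ from $c$. Choose a unit vector $u\in F$ with $\langle u,y-c\rangle\ge2\tau$ on $X'$.

If $\langle u,x-c\rangle\le0$ and $y\in X'$, then $\|x-y\|^2\ge\|x+2\tau u-y\|^2+4\tau^2$. On this half-space, therefore, $w_{X'}(x)\le e^{-2}w_{X'}(x+2\tau u)$. On its complement we use $w_{X'}\le w_X$ and Lemma 6(i). This gives

$$W(X')\le e^{-2}W(X')+(1-e^{-1})W(X),$$

that is, $W(X')\le W(X)/(1+e^{-1})$. Hence $\operatorname{cut}(\rho)\lesssim\ln W(P_FY)$.

Cover $P_FY$ by at most $\mathcal N(Y,r)$ balls of radius $r$ in $F$. For the piece $X$ in a ball with center $y_0$, the substitution $x=y_0+\tau\gamma$ gives

$$W(X)\le\mathbb E\exp\Big(\tau^{-1}\sup_{y\in X}\langle\gamma,y-y_0\rangle\Big).$$

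The functional $W$ is subadditive over unions. By Lemma 6(ii) and Step 2,

$$\ln W(P_FY)\lesssim r^{-p}+r^{1-p/2}/\rho+r^2/\rho^2.$$

For $r=\rho^{2/(p+2)}$, all three terms equal $\rho^{-q}$. ∎

### 3.3. The Characterization

**Theorem 12.** *Let $Y$ be a nonempty bounded closed convex subset of a real Hilbert space, and let $0<q\le2$, $q\ne1$. For deterministic methods, the following are equivalent:*

(i) $\operatorname{sf}(\varepsilon)=O(\varepsilon^{-q})$;

(ii) $N_{\rm min}(\varepsilon)=O(\varepsilon^{-2q/(q+2)})$.

*They imply each of the next two conditions, and are equivalent to each of them if $Y$ is thin:*

(iii) $N_{\rm mon}(\varepsilon)=O(\varepsilon^{-q})$;

(iv) $N_{\rm sub}(\varepsilon)=O(\varepsilon^{-2q/(q+2)})$.

*For $q<1$, (i) is also equivalent to $\ln\mathcal N(Y,r)=O(r^{-2q/(2-q)})$. If $\operatorname{sf}(\varepsilon)\asymp\varepsilon^{-q}$, then (ii) holds with $\asymp$ in place of $O$, and so do (iii) and (iv) when $Y$ is thin.*

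*Proof.* By Theorem 11 and Proposition 10, (i) implies (ii)–(iv).

Conversely, let $1\le m\le\operatorname{res}(\rho)$ and apply Proposition 8, using thinness for (iii) and (iv). Condition (iii) gives $m\lesssim\rho^{-q}$. Each of (ii) and (iv) gives $m\lesssim(\sqrt m/\rho)^{2q/(q+2)}$, which is the same bound. Theorem 9(i) now yields (i).

The statement on covering numbers follows from Theorem 11 and (9).

If $\operatorname{sf}(\varepsilon)\asymp\varepsilon^{-q}$, then $\operatorname{res}(\rho)\gtrsim\rho^{-q}$ by Theorem 9(ii). For $N_{\rm mon}$, apply Proposition 8 with $\rho=9\varepsilon$. For the other two quantities, apply it with $m=\lfloor c\,\varepsilon^{-2q/(q+2)}\rfloor$ and $\rho=33\varepsilon\sqrt m$, where $c>0$ is small. ∎

For a function $N$, put $\operatorname{ex}(N)=\limsup_{\varepsilon\to0}\ln(1+N(\varepsilon))/\ln(1/\varepsilon)$. By (8), $q(Y):=\operatorname{ex}(\operatorname{sf})$ lies in $[0,2]$, and (i) always holds for $q=2$. Letting $q\ne1$ vary in Theorem 12 gives the following result, in which no value of $q(Y)$ is excluded.

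**Corollary 13.** *For every nonempty bounded closed convex set $Y$,*

$$\operatorname{ex}(N_{\rm min})=\frac{2q(Y)}{q(Y)+2}.$$

*If $Y$ is thin, in particular if $A$ in (4) is not onto, then*

$$\operatorname{ex}(N_{\rm mon})=q(Y),\qquad \operatorname{ex}(N_{\rm sub})=\frac{2q(Y)}{q(Y)+2}.$$

The statement about $N_{\rm mon}$ is false without (5). Let $Y$ be the unit ball of an infinite-dimensional space, so that $q(Y)=2$. The fixed point $x$ of $(1-\alpha)J$ satisfies $x-Jx=-\alpha x/(1-\alpha)$. Monotonicity of $I-J$, applied to $x$ and a zero in $Y$, gives $\|x\|\le1$. Picard iteration with $\alpha=\varepsilon/4$, followed by projection onto $Y$, shows that $N_{\rm mon}(\varepsilon)=O(\varepsilon^{-1}\ln(1/\varepsilon))$.

### 3.4. The Exceptional Exponent

Take a locally finite rooted tree without leaves, and let $|v|$ be the level of a node $v$. A *unit flow* is a nonnegative function $\phi$ on the nodes that equals $1$ at the root and whose value at each node is the sum of its values at the children. Equivalently, $\phi(v)$ is the probability that a random branch passes through $v$.

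For orthonormal vectors $e_v$ and positive weights $(a_k)\in\ell_2$, the *flow set*

$$Y=\Big\{\sum_{|v|\ge1}a_{|v|}\phi(v)e_v:\phi\text{ is a unit flow}\Big\}$$

is convex, compact, and thin. We write $\phi_y$ for the flow of $y\in Y$.

**Theorem 14.** *There is a thin compact convex set $Y\subset\ell_2$ with $\ln\mathcal N(Y,r)=O(r^{-2})$ and $\operatorname{sf}(\varepsilon)=O(1/\varepsilon)$ such that*

$$N_{\rm mon}(\varepsilon)\gtrsim\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}$$

*and neither $N_{\rm sub}(\varepsilon)$ nor $N_{\rm min}(\varepsilon)$ is $O(\varepsilon^{-2/3})$.*

*Proof.* Give each node of level $k-1$ exactly $2k^{12}$ children. Let $Y$ be the flow set with $a_k=1/(k\sqrt{\ln(k+1)})$, and put $\omega_k=k\ln(k+1)$.

*Step 1. Show that $\ln\mathcal N(Y,r)=O(r^{-2})$.*

Fix a flow $\phi$ and $0<\theta<1$. Call a nonroot node $v$ *heavy* if $R_v:=\phi(v)/(\theta\omega_{|v|})\ge1$. The heavy nodes and the root form a finite subtree. On the random branch, let $\phi_k$ be the flow at level $k$, and let $k_*\ge0$ be the last heavy level.

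Since $\sum_{k\ge j}a_k^2\le2/\omega_j$ and $\phi_k<\theta\omega_{k_*+1}$ for $k>k_*$,

$$\sum_{v\text{ not heavy}}a_{|v|}^2\phi(v)^2=\mathbb E\sum_{k>k_*}a_k^2\phi_k\le2\theta. \tag{21}$$

Since $\phi_k\ge\theta\omega_{k_*}$ for $1\le k\le k_*$,

$$\sum_{v\text{ heavy}}\ln(|v|+1)\sqrt{R_v}=\mathbb E\sum_{k\le k_*}\frac{\ln(k+1)}{\sqrt{\theta\omega_k\phi_k}}\le\frac1\theta\,\mathbb E\sum_{k\le k_*}\frac1{\sqrt{kk_*}}\le\frac2\theta. \tag{22}$$

In particular, there are $O(1/\theta)$ heavy nodes. Round their coordinates down to multiples of $\theta$, and set all other coordinates to zero. By (21), the squared error is $O(\theta)$.

Describe the rounded vector by a depth-first traversal of the subtree. A node $v$ of level $k$ needs $O(1)$ bits for the traversal and $O(\ln(k+1))$ bits for its position among its siblings. It also needs a prefix code for an integer not exceeding $R_v\sqrt{\ln(k+1)}$. This is $O(\ln(k+1)\sqrt{R_v})$ bits in all. By (22), the whole description has $O(1/\theta)$ bits.

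This proves the entropy bound, and (9) with $r=\sqrt\varepsilon$ gives $\operatorname{sf}(\varepsilon)=O(1/\varepsilon)$.

*Step 2. Show that $\operatorname{res}(\rho)\gtrsim\rho^{-1}\sqrt{\ln(1/\rho)}$.*

For small $\rho$, put $k_1=\lceil\rho^{-1/4}\rceil$, $k_2=\lfloor\rho^{-1/2}\rfloor$, and $m_k=\lfloor a_k/(2\rho)\rfloor$. Player II starts at any node of level $k_1-1$ and plays phases $k=k_1,\dots,k_2$. Phase $k$ has $m_k-1$ rounds, so there are at most $k_2/\rho$ rounds altogether.

At the start of phase $k$, Player II chooses a set $\mathcal C$ of $m_k$ children of the current node such that $\phi_{y_i}(v)\le\rho/k_2$ for all $v\in\mathcal C$ and all earlier moves $y_i$. This is possible because the condition excludes at most $(k_2/\rho)^2\le\rho^{-3}$ of the at least $2\rho^{-3}$ children. For $v\in\mathcal C$, define

$$\ell_v(y)=2\rho\Big(1+m_k\phi_y(v)-\sum_{w\in\mathcal C}\phi_y(w)\Big)-\frac{\rho k}{k_2}.$$

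This extends to an affine function on $H$ whose gradient has norm at most $2\rho m_k/a_k\le1$.

To a move $y_t$, Player II replies with the function $\ell_v$, $v\in\mathcal C$, that is largest at $y_t$. Its value there is at least $2\rho-\rho k/k_2\ge\rho$. At the end of the phase, the current node becomes a member of $\mathcal C$ that has never been used.

Within a phase, the middle condition in (11) holds by maximality. At a move $y_i$ of an earlier phase, the choice of $\mathcal C$ and the bound $2\rho m_k\le1$ give

$$\ell_v(y_i)\le2\rho-\rho(k-1)/k_2\le\ell_i(y_i).$$

For the last condition in (11), take a branch through the current node and an unused member of $\mathcal C$. All functions played so far are nonpositive at the corresponding point of $Y$.

Player II therefore completes $\sum_{k=k_1}^{k_2}(m_k-1)\gtrsim\rho^{-1}\sqrt{\ln(1/\rho)}$ rounds. Proposition 8 gives the bound for $N_{\rm mon}$. It also shows that a bound $O(\varepsilon^{-2/3})$ for $N_{\rm sub}$ or $N_{\rm min}$ would imply $\operatorname{res}(\rho)=O(1/\rho)$, which is false. ∎

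### 3.5. Examples

**Example 15** (the scheme (3) on a segment). Let $H_1=H_2=\mathbb R^2$, $A=D=I$, $B_1=0$, $V=0$, $f=0$, $\mu=1$, $0<\xi<1$, and $x_0=0$. Let $C=U=Y=[-1,1]\times\{0\}$. Let $B_2$ be the normal cone of the line through $(1,0)$ with normal $(\sin\vartheta,\cos\vartheta)$, where $\sin\vartheta=3\varepsilon$.

Write $x_n=(s_n,t_n)$. The second coordinate of $u_n$ is a convex combination of $t_n$ and $(1-s_n)\tan\vartheta$. On the strip $|s|\le1$, the map $(1-\alpha_n)S_n$ increases the modulus of neither coordinate. By induction, for $n\le1/(72\varepsilon^2)$,

$$|t_n|\le2\tan\vartheta,\qquad |s_n|\le4n\sin^2\vartheta\le\tfrac12.$$

For these $n$, the residual at $P_Cx_n$ is $(1-s_n)\sin\vartheta>\varepsilon$, whatever $\alpha_n\in(0,1)$ and $\beta_n\in(0,1/2)$ are. On the other hand, $q(Y)=0$ by (9), so the optimal exponent is $0$.

**Example 16** (monotone functions). Let $Y\subset L^2[0,1]$ consist of the nondecreasing functions with values in $[0,1]$. Then $\ln\mathcal N(Y,r)=O(1/r)$ by [26, Theorem 2.7.5], so (9) gives $\operatorname{sf}(\varepsilon)=O(\varepsilon^{-2/3})$. The functions equal to $(2i-1+\sigma_i)/(2k)$ on the $i$th of $k$ equal intervals form a tree of height $k$ with margin $k^{-3/2}/2$. By Theorem 12,

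$$N_{\rm mon}(\varepsilon)\asymp\varepsilon^{-2/3},\qquad N_{\rm sub}(\varepsilon)\asymp N_{\rm min}(\varepsilon)\asymp\varepsilon^{-1/2}.$$

Thus the optimal objective gap after $n$ gradient evaluations has order $n^{-4}$ over this set.

**Example 17** (entropy does not determine the exponent). For $1<q<2$, let $Y$ be the unit ball of $\ell_q$, viewed in $\ell_2$. It is thin, and $\mathcal N(Y,r)=\infty$ for small $r$. Nevertheless $\operatorname{sf}(\varepsilon)\asymp\varepsilon^{-q}$, so $N_{\rm mon}(\varepsilon)\asymp\varepsilon^{-q}$.

The lower bound comes from the points $k^{-1/q}(\sigma_1,\dots,\sigma_k,0,\dots)$. For the upper bound we use two inequalities of Burkholder [27] for the square function $S$ of a real martingale $(X_j)$:

$$\mathbb P(S>t)\le\frac3t\sup_j\mathbb E|X_j|,\qquad \mathbb ES^q\le c_q\sup_j\mathbb E|X_j|^q.$$

Take an $\varepsilon$-tree of height $m$ and a uniformly random branch. Put $z_t=\mathbb E[z_\sigma\mid\sigma_1,\dots,\sigma_t]$, $d_t=z_t-z_{t-1}$, and $Q_t=\sum_{j>t}d_j\otimes d_j$. By (7), $\delta_t:=|\langle u_t,d_t\rangle|\ge\varepsilon$. Also, $\sigma_t(\langle u_t,z_j\rangle-b_t)$, $j\ge t$, is a nonnegative martingale that starts at a value at most $2\delta_t$. Hence $\langle Q_tu_t,u_t\rangle\le144\delta_t^2$ with probability at least $1/2$. On that event,

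$$\frac{\det(I+\varepsilon^{-2}Q_{t-1})}{\det(I+\varepsilon^{-2}Q_t)}=1+\langle d_t,(\varepsilon^2I+Q_t)^{-1}d_t\rangle\ge1+\frac{\delta_t^2}{\varepsilon^2+\langle Q_tu_t,u_t\rangle}\ge1+\frac1{145}.$$

The ratio is always at least $1$. Hadamard's inequality now gives

$$m\lesssim\mathbb E\sum_i\ln\big(1+\varepsilon^{-2}(Q_0)_{ii}\big)\lesssim\varepsilon^{-q}\sum_i\mathbb E(Q_0)_{ii}^{q/2}\lesssim\varepsilon^{-q}.$$

**Example 18** (the directions must depend on the branch). For $1<q<2$, let $Y$ be the flow set of the binary tree with $a_k=k^{-1/q}$. The normalized differences of sibling basis vectors give $\operatorname{sf}(\varepsilon)\gtrsim\varepsilon^{-q}$. Hence $\operatorname{ex}(N_{\rm mon})\ge q$. In contrast, the ordinary fat-shattering dimension, in which $(u_t,b_t)$ may not depend on $\sigma$, is $O(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$.

Indeed, suppose (7) holds with fixed $u_1,\dots,u_m$ and $b_1,\dots,b_m$, and let $E$ be the span of the $u_t$. By convexity, the image of $Y$ under $y\mapsto(\langle u_t,y\rangle)_t$ contains a cube of side $2\varepsilon$. Hadamard's inequality gives $\operatorname{vol}_m(P_EY)\ge(2\varepsilon)^m$. By Urysohn's inequality [20], a ball minimizes Gaussian width among bodies of given volume. Thus $m\varepsilon\lesssim\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle$ for a standard Gaussian vector $\gamma$ in $E$.

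The supremum may be taken over branches. The variances $s_v^2$ of $\langle\gamma,e_v\rangle$ sum to at most $m$. Fix $r>2$ with conjugate exponent $r'>q$, and call $v$ *small* if $s_v^{r-2}<1/m$. Then $\sum_{v\text{ small}}s_v^r\le1$ and $(a_k)\in\ell_{r'}$. By Hölder's inequality, the small nodes contribute $O(1)$ to the expectation.

The number of remaining nodes is polynomial in $m$, and those on a given branch are determined by the last of them. Their contribution is thus a maximum of polynomially many centered Gaussian variables of bounded variance. Hence $m\varepsilon\lesssim\sqrt{\ln(m+1)}$, as claimed.
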